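\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathsf{T}}
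\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{A converse composition theorem for quasiconvex systemic risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The duality theory of systemic risk measures rests on a sufficient condition: a quasiconvex risk measure composed with a concave aggregation function is quasiconvex. We prove a converse for bounded shocks under the Fatou property. To every increasing Borel aggregation function, possibly discontinuous, we associate a countable family of canonical concave ones. A systemic acceptance set turns out to be convex if and only if it consists of a convex worst-case constraint on one event and a monotone convex constraint on the canonical aggregates off that event. One canonical function serves for all scenarios and risk levels in three cases: the aggregation function is concave and upper semicontinuous; the probability space is atomless and the functional is continuous from below; or the functional is finite and convex. In these cases, every quasiconvex systemic risk measure has a factorization with a quasiconvex outer factor, and a corresponding dual representation. In particular, a finite convex systemic risk measure can be decomposed without the risk convexity axiom. We calculate the canonical function for the Eisenberg-Noe model and for the Rogers-Veraart model with one recovery rate, and we show that the converse fails for aggregation functions with values in the plane.\\
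{\bf Key words:} systemic risk measure, quasiconvex function, composition of functions, least concave utility, dual representation, default costs\\
{\bf MSC Codes:} 91G45, 46N10, 26B25, 52A01
\end{abstract}

\section{Introduction}

Most measures of risk for a financial network are built in two steps. An increasing \emph{aggregation function} $\Lambda$ turns the random shock $X$ of the network into one random variable, and a decreasing functional $\rho$ evaluates this variable. The composition $R=\rho\circ\Lambda$ is the \emph{systemic risk measure} of \cite{chen}, and its sublevel sets are the acceptance sets behind the capital-sensitive measures of \cite{biagini,feinstein}. The principle that diversification should not increase risk asks that $R$ be \emph{quasiconvex} (\cite{kupper}). In this paper, we determine which compositions obey this principle.

The literature obtains it from conditions on the two factors. Dual representations are derived in \cite{rudloff,arduca} when $\Lambda$ is concave and $\rho$ is convex. Ararat and Ayg\"un \cite{aygun} study abstract quasiconvex compositions and extend these representations to the case where $\rho$ is only quasiconvex. Their formula separates the contribution of the network from that of the risk measure, and it features a probability measure that is attributed to society. It is natural to ask whether this structure comes from the assumptions on the factors or from diversification itself.

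The axiomatic literature leaves the same question open. The decomposition theorems of \cite{chen,kromer} assume that $R$ is convex and, in addition, that it is \emph{risk convex}. The latter axiom concerns mixtures of aggregate outcomes rather than mixtures of shocks, and it amounts to postulating the convexity of $\rho$. Variants of it are used for conditional risk measures in \cite{hoffmann} and for return risk measures in \cite{laudage}.

The naive converse is false for both factors. If $\Lambda(x)=-\sum_i e^{-x_i-1}$ and $\rho(Y)=\E[\ln(-Y)]$, then $R$ is convex although $\rho$ is not quasiconvex in general. If $\rho$ is the worst-case risk measure, then $R$ is quasiconvex for every quasiconcave $\Lambda$, including those that no strictly increasing transformation makes concave (\cite{definetti,fenchel,kannai}). The necessary conditions that we know from the literature concern additive outer functions. Debreu and Koopmans \cite{koopmans} characterize quasiconvex separable sums; see also \cite{crouzeix} and, for integrals, \cite{monteiro}. Their theory is used in \cite{bilir} to show that naturally quasiconvex conditional risk measures are convex under locality and continuity conditions.

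We allow an arbitrary decreasing $\rho$ and an arbitrary increasing Borel function $\Lambda$. Our standing restrictions are that shocks are bounded, that $\Lambda$ is real-valued and deterministic, and that $R$ has the Fatou property. From $\Lambda$ alone, we construct countably many disjoint regions $J$ of outcomes, called \emph{layers}, each with a canonical concave function $\Lambda_J$. The main theorem (Theorem~\ref{thm:main}) states that an acceptance set is convex exactly when the scenarios can be divided as follows. In some of them, the shock must lie in a prescribed convex set. In each of the others, one function $\Lambda_J$ is evaluated, and the resulting random variable must lie in a monotone convex set. No strict monotonicity is required of either factor.

The construction of $\Lambda_J$ extends that of the least concave utility function by Debreu \cite{debreu} to orderings that need not have a concave representation. The key step is then a mixing theorem (Theorem~\ref{thm:mix}): a convex acceptance set is stable not only under convex combinations of shocks, but also under the less favorable operation of averaging their canonical aggregates in all scenarios at once.

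Under any one of three common conditions, listed in Theorem~\ref{thm:dual}, a single real-valued concave function $\Lambda_\ast$ suffices. Then $R$ is quasiconvex if and only if $R=\rho_\ast\circ\Lambda_\ast$ for a quasiconvex risk measure $\rho_\ast$. Under these conditions, the framework of \cite{aygun} is therefore exhaustive, and society's probability measure is a consequence of diversification. For the Eisenberg-Noe model, we find that the quasiconvexity of $\rho$ on the range of $\Lambda$ is necessary. For the Rogers-Veraart model, where convexity is known to fail in general (\cite{meimanjan}), we find a nearly complete collapse. With at least two banks and one recovery rate, a quasiconvex systemic risk measure that is continuous from below on an atomless space cannot distinguish the survival of one bank from the survival of all.

We construct the layers in Section~\ref{sec:layers} and prove the main theorem in Section~\ref{sec:comp}. Section~\ref{sec:app} contains the dual representation and the examples. Section~\ref{sec:vector} shows that the converse is special to real-valued aggregation, and Section~\ref{sec:concl} offers concluding remarks. Two longer proofs are placed in Appendices~\ref{app:layers} and~\ref{app:net}.

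\section{Canonical concave aggregation functions}\label{sec:layers}

\subsection{Preliminaries}

Let $K$ be $\R^n$ or $\R^n_+$ with the componentwise order, and let $\one\coloneqq(1,\ldots,1)^\tr$. The words increasing and decreasing are used in the weak sense. An \emph{aggregation function} is an increasing Borel function $\Lambda\colon K\to\R$. We fix one throughout this section.

A function $U$ on $K$ is called \emph{compatible} if $\Lambda(x)\leq\Lambda(x')$ implies $U(x)\leq U(x')$. A set $D\subseteq K$ is called \emph{compatible} if $x\in D$ and $\Lambda(x)\leq \Lambda(x')$ imply $x'\in D$. Compatible sets have the form $\{\Lambda\geq y\}$ or $\{\Lambda>y\}$ with $y\in[-\infty,+\infty]$. Hence, they are Borel sets and any two of them are nested.

We denote by $\UU$ the set of all compatible, concave, and upper semicontinuous functions $U\colon K\to[-\infty,+\infty)$. It contains the constants, and it is stable under pointwise infima and strictly increasing affine transformations. Each $U\in\UU$ is increasing, is continuous along decreasing sequences, and is continuous on every segment at whose endpoints it is finite.

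We write $x\preceq x'$ if $U(x)\leq U(x')$ for every $U\in\UU$. This preorder is complete since $\Lambda(x)\leq\Lambda(x')$ implies $x\preceq x'$. Its strict part is denoted by $\prec$.

\begin{definition}
A point $x\in K$ is called \emph{active for} a function $U$ if $-\infty<U(x)<\sup U$. It is called \emph{active} if it is active for some $U\in\UU$. We write $x\sim x'$ if $x$ and $x'$ are active for the same $U\in\UU$.
\end{definition}

\begin{lemma}\label{lem:active}
Let $x$ be active for $U\in\UU$, and let $x'\in K$, $\eps>0$.\\
(i) We have $U(x+\eps\one)>U(x)$.\\
(ii) If $U(x')\geq U(x)$, then $\Lambda(x'+\eps\one)>\Lambda(x)$ and $x\preceq x'$.\\
(iii) If $x\prec x'$, then $U(x)<U(x')$.
\end{lemma}

\begin{proof}
The concave function $r\mapsto U(x+r\one)$ exceeds $U(x)$ for large $r$, which gives (i). In (ii), either $U(x')>U(x)$ or $x'$ is active for $U$. In both cases $U(x'+\eps\one)>U(x)$, so that $\Lambda(x'+\eps\one)>\Lambda(x)$. Hence, $V(x'+\eps\one)\geq V(x)$ for every $V\in\UU$, and we let $\eps\downarrow0$. If (iii) failed, then $U(x')=U(x)$ and $x'$ would be active for $U$, so that $x'\preceq x$ by (ii).
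\end{proof}

\subsection{Layers and mixtures}

The next definition retains the properties of a convex combination that are visible to the members of $\UU$.

\begin{definition}
Let $x^0,x^1\in K$ and $t\in[0,1]$. A point $x\in K$ is called a \emph{$t$-mixture} of $(x^0,x^1)$ if
\[
U(x)\geq(1-t)U(x^0)+tU(x^1)
\]
for every $U\in\UU$ that is finite at $x^0$ and $x^1$.
\end{definition}

The point $(1-t)x^0+tx^1$ is a $t$-mixture, but there can be others with a lower aggregate. If $x^0\preceq x^1$ and $x^0$ is not active, then the $t$-mixtures are exactly the points $x\succeq x^0$. The following proposition treats the active case; see Appendix~\ref{app:layers} for its proof.

\begin{proposition}\label{prop:layers}
The relation $\sim$ is an equivalence relation on the active points with at most countably many classes, called \emph{layers}. For each layer $J$, there is a compatible concave function $\Lambda_J\colon K\to[-\infty,+\infty)$ with the following properties.\\
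(i) A point is active for $\Lambda_J$ if and only if it belongs to $J$.\\
(ii) For each $a\in J$, the function $\Lambda_J^a$ that equals $\Lambda_J$ on $\{x\in K\mid x\succeq a\}$ and $-\infty$ elsewhere belongs to $\UU$.\\
(iii) Let $x^0\in J$, $x^1\succeq x^0$, and $t\in[0,1]$. Then, $x$ is a $t$-mixture of $(x^0,x^1)$ if and only if
\[
\Lambda_J(x)\geq(1-t)\Lambda_J(x^0)+t\Lambda_J(x^1).
\]
\end{proposition}

By (ii), Lemma~\ref{lem:active} and the continuity properties of $\UU$ apply to $\Lambda_J$ wherever it is finite.

We also need to describe the points beyond which a compatible concave function cannot increase. For $a\in K$, let
\[
T(a)\coloneqq\{x\in K\mid U(x)=\sup U\text{ for every }U\in\UU\text{ that is finite at }a\}.
\]
This set is closed, convex, and compatible, and it shrinks as $\Lambda(a)$ increases. Each of its points is a $t$-mixture of $(a,a')$ and of $(a',a)$ for all $a'\in K$ and $t\in[0,1]$.

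\begin{lemma}\label{lem:top}
We have $x\in T(a)$ in each of the following cases, where $J$ denotes a layer.\\
(i) The point $a$ is not active and $a\preceq x$.\\
(ii) $a\in J$ and $\Lambda_J(x)=\sup\Lambda_J$.\\
(iii) $x\in J$ and $\Lambda_J(a)=-\infty$.
\end{lemma}

\begin{proof}
Let $U\in\UU$ be finite at $a$. In case (i), $U(x)\geq U(a)=\sup U$. In case (ii), $x$ is a $1$-mixture of $(a,a')$ for every $a'\succeq a$, so that $U(x)\geq U(a')$ for all such $a'$. In case (iii), we have $U(a)\leq U(x)$. If $U(x)<\sup U$, then $a\sim x$, which contradicts $a\notin J$.
\end{proof}

The least favorable mixtures can be arranged along a path.

\begin{lemma}\label{lem:path}
For every $x^0,x^1\in K$, there is a continuous function $\pi\colon[0,1]\to K$ with the following properties.\\
(i) $\pi(t)$ is a $t$-mixture of $(x^0,x^1)$ for every $t\in[0,1]$.\\
(ii) $\pi((1-\lambda)s+\lambda s')$ is a $\lambda$-mixture of $(\pi(s),\pi(s'))$ for every $s,s',\lambda\in[0,1]$.\\
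(iii) If $t\in(0,1)$ and $x$ is a $t$-mixture of $(x^0,x^1)$, then $\pi(t)\preceq x$.
\end{lemma}

\begin{proof}
By symmetry, we may assume that $x^0\preceq x^1$. If $x^0$ is not active, then we take $\pi\equiv x^0$. If $x^0$ belongs to a layer $J$, then we take $\pi(t)\coloneqq x^0+r(t)\one$, where
\begin{equation}\label{eq:r}
r(t)\coloneqq\min\{r\geq0\mid \Lambda_J(x^0+r\one)\geq(1-t)\Lambda_J(x^0)+t\Lambda_J(x^1)\}\leq\|x^1-x^0\|_\infty.
\end{equation}
The function $r\mapsto\Lambda_J(x^0+r\one)$ is continuous, and it increases strictly until it reaches its supremum. Therefore, $\pi$ is continuous, $\Lambda_J\circ\pi$ is affine, and $\pi(t)\in J$ for $t<1$. Now, (i) and (ii) follow from Proposition~\ref{prop:layers}(iii), and (iii) follows from the same result together with Lemma~\ref{lem:active}(ii).
\end{proof}

\begin{remark}\label{rem:select}
Fix a layer $J$ and $t\in[0,1]$. Whenever $\Lambda_J$ is finite at $x^0$ and $x^1$, there is a $t$-mixture $x$ with
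\[
\Lambda_J(x)=(1-t)\Lambda_J(x^0)+t\Lambda_J(x^1),\qquad \|x\|_\infty\leq3(\|x^0\|_\infty\vee\|x^1\|_\infty).
\]
Indeed, we take $\pi(t)$ if one of the two points is in $J$, and $(1-t)x^0+tx^1$ otherwise. This choice is a Borel function of $(x^0,x^1)$, as the minimum in \eqref{eq:r} is also an infimum over rational $r$.
\end{remark}

\section{Quasiconvex compositions}\label{sec:comp}

\subsection{Finitely many scenarios}

We begin with the case where only one variable is aggregated.

\begin{lemma}\label{lem:one}
Let $D\subseteq K\times[0,1]$ be a closed convex set whose sections $\{x\mid(x,s)\in D\}$ are compatible. If $(x^0,0),(x^1,1)\in D$ and $x$ is a $t$-mixture of $(x^0,x^1)$, then $(x,t)\in D$.
\end{lemma}

\begin{proof}
The functions $U_\pm(y)\coloneqq\sup\{\pm s\mid(y,s)\in D\}$ belong to $\UU$ and are finite at $x^0,x^1$. We have $U_\pm(x^0)\geq0$ and $U_\pm(x^1)\geq\pm1$. Hence, $U_\pm(x)\geq\pm t$, which says that $t$ lies in the compact interval $\{s\mid(x,s)\in D\}$.
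\end{proof}

In the next proposition, each coordinate has its own aggregation function, and mixtures are understood accordingly.

\begin{proposition}\label{prop:finite}
Let $g_i\colon K_i\to\R$, $i\in\{1,\ldots,k\}$, be aggregation functions. Let $C\subseteq K_1\times\cdots\times K_k$ be a closed convex set such that $x'\in C$ whenever $x\in C$ and $g_i(x_i)\leq g_i(x'_i)$ for all $i$. Let $x^0,x^1\in C$ and $t\in[0,1]$. If $x_i$ is a $t$-mixture of $(x_i^0,x_i^1)$ for each $i$, then $x\in C$.
\end{proposition}

\begin{proof}
First, let $t=1$. Suppose that $z\in C$ and $z_i=x^1_i$. We apply Lemma~\ref{lem:one} to the set of all $(y,s)$ such that $(1-s)x^0+sz$ belongs to $C$ after its $i$th coordinate is replaced by $y$. It follows that $z$ remains in $C$ when $z_i$ is replaced by $x_i$. Starting from $z=x^1$ and treating the coordinates in turn, we get $x\in C$. The case $t=0$ is symmetric.

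Next, let $t\in(0,1)$ and let $\pi_i$ be the path of Lemma~\ref{lem:path} for $(x_i^0,x_i^1)$. For $j\in\{0,\ldots,k\}$, define the closed set
\[
C_j\coloneqq\{(s,z_{j+1},\ldots,z_k)\mid s\in[0,1],\ (\pi_1(s),\ldots,\pi_j(s),z_{j+1},\ldots,z_k)\in C\}.
\]
We show by induction that $C_j$ is convex. This holds for $C_0=[0,1]\times C$. Suppose that $C_{j-1}$ is convex. Take $(s^0,z^0),(s^1,z^1)\in C_j$ and denote their convex combinations by $(s^\lambda,z^\lambda)$. The set
\[
D\coloneqq\{(y,\lambda)\in K_j\times[0,1]\mid(s^\lambda,y,z^\lambda)\in C_{j-1}\}
\]
satisfies the assumptions of Lemma~\ref{lem:one} and contains $(\pi_j(s^0),0)$ and $(\pi_j(s^1),1)$. By Lemma~\ref{lem:path}(ii), it contains $(\pi_j(s^\lambda),\lambda)$, that is, $(s^\lambda,z^\lambda)\in C_j$.

In particular, $C_k$ is an interval. By Lemma~\ref{lem:path}(i) and the first paragraph, it contains $0$ and $1$. Hence, $(\pi_1(t),\ldots,\pi_k(t))\in C$. By Lemma~\ref{lem:path}(iii), $x_i$ is a $1$-mixture of $(\pi_i(t),\pi_i(t))$ for each $i$, and the first paragraph gives $x\in C$.
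\end{proof}

\subsection{The mixing theorem}

From now on, $(\Omega,\F,\P)$ is an arbitrary probability space and $\X\coloneqq L^\infty(K)$ is the set of bounded random vectors with values in $K$. Relations between random variables hold almost surely. A set $\B\subseteq L^0(\R)$ is called \emph{monotone} if $\B+L^0(\R_+)\subseteq\B$. Unlike in \cite{aygun}, the following definition involves no convexity.

\begin{definition}\label{def:srm}
(i) A function $R\colon\X\to[-\infty,+\infty]$ is called a \emph{systemic risk measure} if $\Lambda(X)\leq\Lambda(X')$ implies $R(X)\geq R(X')$, and if it has the \emph{Fatou property}: $R(X)\leq\liminf_jR(X_j)$ whenever a uniformly bounded sequence $(X_j)$ converges to $X$ almost surely.\\
(ii) A nonempty set $\A\subseteq\X$ is called a \emph{systemic acceptance set} if the function that is $0$ on $\A$ and $+\infty$ elsewhere is a systemic risk measure.
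\end{definition}

The first condition in (i) says that $R=\rho\circ\Lambda$ for a decreasing function $\rho$ on $\Lambda(\X)$. The nonempty sublevel sets of $R$ are systemic acceptance sets, and $R$ is quasiconvex if and only if all of them are convex.

\begin{theorem}\label{thm:mix}
Let $X^0,X^1,X\in\X$ and $t\in[0,1]$. Suppose that $X$ is almost surely a $t$-mixture of $(X^0,X^1)$. If $R\colon\X\to\R\cup\{+\infty\}$ is a convex systemic risk measure that is finite at $X^0$ and $X^1$, then
\[
R(X)\leq(1-t)R(X^0)+tR(X^1).
\]
In particular, a convex systemic acceptance set that contains $X^0$ and $X^1$ also contains $X$.
\end{theorem}

\begin{proof}
For $b\in K$, choose a countable subset $N_b$ of $\{a\mid b\in T(a)\}$ such that every value of $\Lambda$ on the latter set is dominated by a value on $N_b$. Let $D_b$ be the countable set of all pairs $(a^0,a^1)$ such that each $a^i$ is rational or in $N_b$, and $b$ is a $t$-mixture of $(a^0,a^1)$.

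We claim the following: if $x$ is a $t$-mixture of $(x^0,x^1)$ and $b\geq x+\eps\one$ for some $\eps>0$, then some $(a^0,a^1)\in D_b$ satisfies $\Lambda(x^i)\leq\Lambda(a^i)$ for $i\in\{0,1\}$. By symmetry, let $x^0\preceq x^1$. If $b\in T(x^0)$, then we take a suitable $a^0\in N_b$ and any rational $a^1\geq x^1$. Otherwise, Lemma~\ref{lem:top} shows that $x^0$ lies in a layer $J$ and that $\Lambda_J(b)<\sup\Lambda_J$. Then $x\in J$, and
\[
\Lambda_J(b)>\Lambda_J(x)\geq(1-t)\Lambda_J(x^0)+t\Lambda_J(x^1).
\]
For rational $a^i\geq x^i$ close enough to $x^i$, we still have $a^0\in J$ and $\Lambda_J(b)\geq(1-t)\Lambda_J(a^0)+t\Lambda_J(a^1)$. The lower of $a^0,a^1$ with respect to $\preceq$ lies in $J$, so the claim follows from Proposition~\ref{prop:layers}(iii).

Let $\eps>0$ and let $\hat X$ be a random vector with finitely many values such that $X+\eps\one\leq\hat X\leq X+2\eps\one$. By the claim, there is a countable measurable partition $(E_l)$ of $\Omega$ such that, almost surely on $E_l$, the vector $\hat X$ equals a constant $b_l$ and $\Lambda(X^i)\leq\Lambda(a_l^i)$ for a fixed pair $(a_l^0,a_l^1)\in D_{b_l}$. Fix $c\in K$ with $c\geq X^0\vee X^1$. For $k\in\N$ and $z\in K^k$, let $X_z$ be equal to $z_l$ on $E_l$ for $l\leq k$, and to $c$ elsewhere.

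The set $\{(z,r)\in K^k\times\R\mid R(X_z)\leq r\}$ satisfies the assumptions of Proposition~\ref{prop:finite}, with the identity as the aggregation function of the last coordinate. It contains $(a_1^i,\ldots,a_k^i,R(X^i))$ for $i\in\{0,1\}$. Therefore,
\[
R(X_{(b_1,\ldots,b_k)})\leq(1-t)R(X^0)+tR(X^1).
\]
We let $k\to\infty$ and then $\eps\downarrow0$, using the Fatou property each time.
\end{proof}

\subsection{The main theorem}

We can now describe all convex systemic acceptance sets and hence, level by level, all quasiconvex systemic risk measures.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be an aggregation function and $\A$ a systemic acceptance set. Then, $\A$ is convex if and only if there exist\\
(a) a measurable partition of $\Omega$ into an event $\Omega_0$ and events $\Omega_J$ indexed by the layers,\\
(b) closed convex sets $G(\omega)\subseteq K$ with a measurable graph, each the closure of a compatible set,\\
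(c) a monotone convex set $\B\subseteq L^0(\R)$\\
such that
\begin{equation}\label{eq:main}
\A=\{X\in\X\mid X\in G\text{ on }\Omega_0,\ \Psi(X)\in\B\},
\end{equation}
where $\Psi(X)\coloneqq\Lambda_J(X)$ on $\Omega_J$ and $\Psi(X)\coloneqq0$ on $\Omega_0$.
\end{theorem}

\begin{proof}
The set in \eqref{eq:main} is convex because every $\Lambda_J$ is concave. Conversely, let $\A$ be convex.

\emph{Step 1: Construction.} Consider the countable family of Borel sets that consists of $J$ and $\{\Lambda_J=-\infty\}$ for every layer $J$, and of $\{a\mid b\in T(a)\}$ for every rational $b\in K$. Choose a sequence $(Z_j)$ in $\A$ that maximizes the probability of $\bigcup_j\{Z_j\in D\}$ for all sets $D$ in this family. Then, up to null sets,
\begin{equation}\label{eq:exhaust}
\{X\in D\}\subseteq\bigcup_j\{Z_j\in D\},\qquad X\in\A.
\end{equation}
We define
\[
\Omega_J\coloneqq\bigcup_j\{Z_j\in J\}\cap\bigcap_j\{\Lambda_J(Z_j)>-\infty\},\qquad G\coloneqq\cl\bigcup_jT(Z_j).
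\]
The events $\Omega_J$ are disjoint. Indeed, at a point of $\Omega_J\cap\Omega_{J'}$, take $Z_j\in J$ and $Z_l\in J'$ with, say, $\Lambda(Z_j)\leq\Lambda(Z_l)$. Then $Z_j$ is active for $\Lambda_{J'}$, so that $J=J'$. Let $\Omega_0$ be the complement of their union.

The sets $T(Z_j)$ are convex and nested, so $G$ is convex. A point $x$ is in $G$ if and only if every rational $b$ that exceeds $x$ in all coordinates is in some $T(Z_j)$. Hence, $G$ has a measurable graph.

\emph{Step 2: For every $X\in\A$, $\Psi(X)$ is finite and $X\in G$ on $\Omega_0$.} Finiteness follows from \eqref{eq:exhaust}. Where $X$ is not active, every rational $b\geq X$ is in $T(X)$ by Lemma~\ref{lem:top}(i), hence in some $T(Z_j)$ by \eqref{eq:exhaust}. Thus, $X\in G$ there. On $\Omega_0\cap\{X\in J\}$, some $Z_j$ is in $J$ by \eqref{eq:exhaust}. Since we are outside $\Omega_J$, some $Z_l$ satisfies $\Lambda_J(Z_l)=-\infty$. Then $X\in T(Z_l)\subseteq G$ by Lemma~\ref{lem:top}(iii).

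Consequently, the inclusion $\subseteq$ in \eqref{eq:main} holds for $\B\coloneqq\Psi(\A)+L^0(\R_+)$.

\emph{Step 3: $\B$ is convex.} Let $X^0,X^1\in\A$ and $t\in[0,1]$. Define $X\in\X$ by Remark~\ref{rem:select} on each $\Omega_J$, and as $(1-t)X^0+tX^1$ on $\Omega_0$. Then $X\in\A$ by Theorem~\ref{thm:mix}, and $\Psi(X)=(1-t)\Psi(X^0)+t\Psi(X^1)$.

\emph{Step 4: The inclusion $\supseteq$.} Suppose that $X\in G$ on $\Omega_0$ and $\Psi(X)\geq\Psi(X')$ for some $X'\in\A$. Let $\eps>0$ and let $\hat X$ have finitely many values, with $X+\eps\one\leq\hat X\leq X+2\eps\one$. Put $E\coloneqq\bigcup_J(\Omega_J\cap\{X'\in J\})$.

On $E$, we have $\Lambda(\hat X)>\Lambda(X')$ by Lemma~\ref{lem:active}(ii). Off $E$, we have $\hat X\in T(Z_j)$ for some $j$. On $\Omega_0$, this follows from $X\in G$. On $\Omega_J\setminus E$, it follows from Lemma~\ref{lem:top}(ii), since $\Lambda_J(X)=\sup\Lambda_J$ there.

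Let $Y_0$ be equal to $\hat X$ on $E$ and to $X'$ elsewhere, so that $Y_0\in\A$. For $j\geq1$, let $Y_j$ be equal to $\hat X$ on $\{\hat X\in T(Z_j)\}$ and to $Y_{j-1}$ elsewhere. Then $Y_j$ is a $1$-mixture of $(Z_j,Y_{j-1})$, so $Y_j\in\A$ by Theorem~\ref{thm:mix} and induction. The sequence $(Y_j)$ is uniformly bounded and converges to $\hat X$ almost surely. Hence, $\hat X\in\A$, and letting $\eps\downarrow0$ gives $X\in\A$.
\end{proof}

Under law invariance, the division of the scenarios disappears.

\begin{corollary}\label{cor:law}
Suppose that the probability space is atomless and that $\A$ is a law-invariant convex systemic acceptance set. Then, either $\A=L^\infty(G)$ for a closed convex compatible set $G$, or $\A=\{X\in\X\mid\Lambda_J(X)\in\B\}$ for one layer $J$ and a monotone convex set $\B\subseteq L^0(\R)$.
\end{corollary}

\begin{proof}
If $\P\{X\in D\}>0$ and $\P(E)>0$, then some $X'$ with the law of $X$ satisfies $\P(\{X'\in D\}\cap E)>0$. Hence, every union in \eqref{eq:exhaust} has probability zero or one. It follows that $G$ is almost surely constant and that one event of the partition has probability one. If this event is $\Omega_0$, then $G$ is the set of constants in $\A$, which is compatible.
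\end{proof}

\begin{remark}
Let $K=\R^n$ and consider the capital-sensitive measure $R^{\mathrm{sen}}(X)\coloneqq\{z\in\R^n\mid X+z\in\A\}$ of \cite{feinstein}. It is quasiconvex, in the sense that $R^{\mathrm{sen}}((1-t)X+tX')\supseteq R^{\mathrm{sen}}(X)\cap R^{\mathrm{sen}}(X')$, if and only if $\A$ is convex. Thus, Theorem~\ref{thm:main} also classifies the quasiconvex set-valued measures of this form.
\end{remark}

\section{Applications to systemic risk measures}\label{sec:app}

\subsection{Factorization and dual representation}

At most one of the functions $\Lambda_J$ is finite on all of $K$, by the argument used for the disjointness of the events $\Omega_J$. We denote this function by $\Lambda_\ast$, and we set $\Lambda_\ast\coloneqq0$ if there is none. By Proposition~\ref{prop:layers}(ii), $\Lambda_\ast\in\UU$.

\begin{lemma}\label{lem:ground}
Let $U\in\UU$ be real-valued and nonconstant.\\
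(i) $U$ is an increasing concave function of $\Lambda_\ast$.\\
(ii) Suppose that $\Lambda_\ast$ is a function of $U$, and that each interior point of $U(K)$ is the value of $U$ at the midpoint of a segment on which $U$ is affine and nonconstant. Then, $\Lambda_\ast$ is a strictly increasing affine function of $U$.
\end{lemma}

\begin{proof}
Let $a$ be active for $U$ and let $J$ be its layer. Every $x\preceq a$ is active for $U$, so $\Lambda_J$ is finite on $K$ and $\Lambda_J=\Lambda_\ast$. Suppose that $\Lambda_\ast(x)\geq(1-t)\Lambda_\ast(x^0)+t\Lambda_\ast(x^1)$. The same inequality holds for $U$: we use Proposition~\ref{prop:layers}(iii) if $x^0$ or $x^1$ is in $J$, and Lemma~\ref{lem:top}(ii) otherwise. This proves (i).

In (ii), write $\Lambda_\ast=\phi\circ U$. By (i), $\phi$ is an increasing convex bijection between two intervals. Restricting $\Lambda_\ast$ to the given segments shows that $\phi$ is locally concave in the interior. Hence, it is affine.
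\end{proof}

Given a systemic risk measure $R$, a probability measure $\Q\ll\P$, and $z\in\R^n$, we define
\begin{gather*}
\alpha(\Q,m)\coloneqq\sup\{\E_\Q[-\Lambda_\ast(X)]\mid R(X)\leq m\},\qquad
\beta(\Q,s)\coloneqq\sup\{m\in\R\mid\alpha(\Q,m)<s\},\\
\Phi_\ast(z)\coloneqq\sup_{x\in K}\big(\Lambda_\ast(x)-z^\tr x\big).
\end{gather*}
For a vector $\S=(\S_1,\ldots,\S_n)$ of probability measures, we write $\E_\S[X]\coloneqq(\E_{\S_i}[X_i])_{i}$ and $w\cdot\frac{d\S}{d\Q}\coloneqq(w_i\frac{d\S_i}{d\Q})_i$, as in \cite{aygun}.

\begin{theorem}\label{thm:dual}
Let $R$ be a systemic risk measure. Suppose that at least one of the following conditions holds.\\
(a) Some strictly increasing function of $\Lambda$ is real-valued, concave, and upper semicontinuous.\\
(b) The probability space is atomless and $R$ is continuous from below, that is, $X_j\uparrow X$ implies $R(X_j)\downarrow R(X)$.\\
(c) $R$ is real-valued and convex.\\
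Then, $R$ is quasiconvex if and only if $R=\rho_\ast\circ\Lambda_\ast$ for a decreasing, quasiconvex, weak$^\ast$ lower semicontinuous function $\rho_\ast$ on $L^\infty(\R)$. In this case, for every $X\in\X$,
\begin{equation}\label{eq:dual}
R(X)=\sup_{w\in\R^n_+,\ \S_i\ll\Q\ll\P}\beta\Big(\Q,\ w^\tr\E_\S[-X]-\E_\Q\Big[\Phi_\ast\Big(w\cdot\frac{d\S}{d\Q}\Big)\Big]\Big),
\end{equation}
where $\Q,\S_1,\ldots,\S_n$ are probability measures. Under (c), $\rho_\ast$ is convex on the convex set $\Lambda_\ast(\X)$.
\end{theorem}

\begin{proof}
Only the necessity of the factorization and the additional claims need proof. Let $R$ be quasiconvex and put $\A_m\coloneqq\{R\leq m\}$.

\emph{Step 1: $\Lambda_\ast(X)\geq\Lambda_\ast(X')$ implies $R(X)\leq R(X')$.} Under (a), the premise gives $\Lambda(X)\geq\Lambda(X')$ by Lemma~\ref{lem:ground}(i).

Under (b), let $m>\inf R$. Given $x\in K$, choose a constant $c\geq x$ with $R(c)<m$. By continuity from below, every event of positive probability contains an event $E$ of positive probability such that $x1_E+c1_{\Omega\setminus E}\in\A_m$. Hence, in the representation \eqref{eq:main} of $\A_m$, we have $G=K$ on $\Omega_0$, and $\Omega_J$ is null unless $\Lambda_J=\Lambda_\ast$. It follows that $X'\in\A_m$ implies $X\in\A_m$, which proves the claim.

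Under (c), the restriction of $-R$ to constants is a real-valued member of $\UU$. If it is constant, then so is $R$ by monotonicity. Otherwise, $\Lambda_\ast=\Lambda_J$ for a layer $J$, and we fix $a\in J$. We have $X\succeq X'$ where $X'\in J$, and $X\in T(a)$ elsewhere. Thus, $X$ is a $1$-mixture of $(a,X')$, and Theorem~\ref{thm:mix} applies.

\emph{Step 2: For every $m\in\R$ and $X\in\X$,}
\begin{equation}\label{eq:sep}
R(X)\leq m\quad\Leftrightarrow\quad\forall\,\Q\ll\P\colon\ \E_\Q[-\Lambda_\ast(X)]\leq\alpha(\Q,m).
\end{equation}
This is trivial if $\A_m=\emptyset$ or $\Lambda_\ast=0$, so we exclude these cases. The interval $I\coloneqq\Lambda_\ast(K)$ is unbounded below or has a minimum, and the concave function $r\mapsto\Lambda_\ast(r\one)$ has a continuous right inverse on $I$. Hence, $\W\coloneqq\Lambda_\ast(\X)$ consists of the random variables with values in a compact subinterval of $I$.

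Let $A\coloneqq\Lambda_\ast(\A_m)$. By Step 1, $A$ contains every element of $\W$ that dominates one of its elements. By the Fatou property and the right inverse above, $A$ is closed under almost sure convergence within a compact subinterval of $I$. By Remark~\ref{rem:select} and Theorem~\ref{thm:mix}, it is convex.

Let $B$ be the norm closure of $A+L^\infty(\R_+)$, and fix a constant $c\in A$. For $W\in L^\infty(\R)$ and $\eps\in(0,1)$, put
\[
W^\eps\coloneqq(1-\eps)\big((W+\eps)\wedge\sup I\big)+\eps c.
\]
If $W\in B$, then $W^\eps$ lies in $\W$ and dominates an element of $A$, so $W^\eps\in A$. Letting $\eps\downarrow0$, we see that $B\cap\W=A$.

Let $(W_j)$ be a uniformly bounded sequence in $B$ that converges to $W$ almost surely. For fixed $\eps$, all $W_j^\eps$ take values in one compact subinterval of $I$, so $W^\eps\in A$. Letting $\eps\downarrow0$ gives $W\wedge\sup I\in B$, hence $W\in B$. By the Krein-\v{S}mulian theorem, a convex subset of $L^\infty(\R)$ that is closed under bounded almost sure convergence is weak$^\ast$ closed; see \cite[Sect.~4.3]{follmer}. Since $B+L^\infty(\R_+)\subseteq B$, the separation theorem yields \eqref{eq:sep}.

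\emph{Step 3: Conclusion.} Define $\rho_\ast(W)\coloneqq\sup_{\Q\ll\P}\beta(\Q,\E_\Q[-W])$. Since $\beta(\Q,\cdot)$ is increasing and left-continuous, $\rho_\ast$ is decreasing, quasiconvex, and weak$^\ast$ lower semicontinuous. By \eqref{eq:sep}, $R=\rho_\ast\circ\Lambda_\ast$. Under (c), Remark~\ref{rem:select} and Theorem~\ref{thm:mix} show that $\rho_\ast$ is convex on $\W$.

By the Fenchel-Moreau theorem, $-\Lambda_\ast$ is the supremum on $K$ of countably many functions $x\mapsto-z^\tr x-\Phi_\ast(z)$ with $z\in\R^n_+$. Selecting the best of the first $j$ functions in each scenario and letting $j\to\infty$, we get
\[
\E_\Q[-\Lambda_\ast(X)]=\sup_Z\E_\Q[-Z^\tr X-\Phi_\ast(Z)],
\]
where $Z$ runs over the $\Q$-integrable random vectors with values in $\R^n_+$. Writing $Z=w\cdot\frac{d\S}{d\Q}$ and using the left-continuity of $\beta(\Q,\cdot)$ gives \eqref{eq:dual}.
\end{proof}

Formula \eqref{eq:dual} has the form of the representation in \cite[Sect.~6.1]{aygun}. The institutions receive weights $w_i$ and models $\S_i$, and their expected loss is corrected by a divergence from society's model $\Q$. Here, the existence of $\Q$ is a conclusion. Moreover, the divergence function $\Phi_\ast$ depends only on how $\Lambda$ ranks deterministic shocks, up to the affine normalization of $\Lambda_\ast$.

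We next turn to the axioms of \cite{chen,kromer}. A decreasing function $R\colon\X\to\R$ is called \emph{preference consistent} if $R(X)\geq R(X')$ whenever the constant shocks $X(\omega),X'(\omega)$ satisfy $R(X(\omega))\geq R(X'(\omega))$ for almost every $\omega$.

\begin{corollary}\label{cor:axioms}
Let $R\colon\X\to\R$ be decreasing, convex, and preference consistent, with the Fatou property. Then, $R=\rho_\ast\circ\Lambda_\ast$ for a concave aggregation function $\Lambda_\ast$ and a decreasing convex function $\rho_\ast$ on $\Lambda_\ast(\X)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:dual}(c) with $\Lambda(x)\coloneqq-R(x)$, $x\in K$.
\end{proof}

Thus, risk convexity is not needed for a decomposition to exist. It only ensures that the particular function $x\mapsto-R(x)$ can serve as the inner factor. The next result identifies the concave functions for which no replacement is ever necessary.

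\begin{corollary}\label{cor:necessary}
Suppose that $\Lambda$ is concave, upper semicontinuous, and nonconstant, and that some event $E$ has probability in $(0,1)$. The following are equivalent.\\
(i) $\Lambda_\ast$ is an affine function of $\Lambda$.\\
(ii) For every quasiconvex systemic risk measure $\rho\circ\Lambda$, the function $\rho$ is quasiconvex on $\Lambda(\X)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:dual}(a) shows that (i) implies (ii). Conversely, by Lemma~\ref{lem:ground}(i), $\Lambda_\ast=\phi\circ\Lambda$ for a continuous, increasing, convex function $\phi$. Choose $\Q\ll\P$ with $\Q(E)=1/2$ and let $\rho(Y)\coloneqq-\E_\Q[\phi(Y)]$. Then $\rho\circ\Lambda$ is a convex systemic risk measure. Applying (ii) to the midpoint of $y1_E+y'1_{\Omega\setminus E}$ and $y'1_E+y1_{\Omega\setminus E}$ shows that $\phi$ is midpoint concave. Hence, it is affine.
\end{proof}

\subsection{Examples}

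We start with the aggregation functions in \cite[Sect.~6.2]{aygun}. Below, $\Lambda_\ast$ is identified up to a strictly increasing affine transformation.

\begin{example}
(i) (Total profit-loss and total loss models) For $\Lambda(x)=\sum_ix_i$ and $\Lambda(x)=-\sum_ix_i^-$ on $\R^n$, Lemma~\ref{lem:ground}(ii), applied along the diagonal, gives $\Lambda_\ast=\Lambda$. Hence, a systemic risk measure $\rho\circ\Lambda$ is quasiconvex if and only if $\rho$ is quasiconvex on $\Lambda(\X)$.

(ii) (Exponential model) Let $\Lambda(x)=-\sum_ie^{-x_i-1}$ on $\R^n$. The function $-\ln(-\Lambda)$ is concave and it is affine along the diagonal, so it equals $\Lambda_\ast$. Therefore, a systemic risk measure $\rho\circ\Lambda$ is quasiconvex if and only if
\[
\rho(-L_0^{1-t}L_1^t)\leq\rho(-L_0)\vee\rho(-L_1),\qquad t\in[0,1],
\]
for all positive random variables $L_0,L_1$ that are bounded and bounded away from zero. This is a quasiconvex form of the geometric convexity studied in \cite{bellini}. In \eqref{eq:dual}, we have $\Phi_\ast(z)=1+\sum_iz_i\ln z_i$ on the unit simplex and $\Phi_\ast=+\infty$ elsewhere.
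\end{example}

The next example shows that the event $\Omega_0$ in Theorem~\ref{thm:main} is needed, and that Theorem~\ref{thm:dual} fails without its additional conditions.

\begin{example}
Let $\Lambda(x)=x_1+\sqrt{x_1^2+x_2}$ on $\R^2_+$, a function of the classical type in \cite{definetti,fenchel}. It is quasiconcave, and its level set at $y>0$ is the segment $2yx_1+x_2=y^2$.

Suppose that $U=u\circ\Lambda\in\UU$ has an active point. Then its active points cover an interval of levels, and the monotone function $u$ is differentiable at some $y>0$ in this interval. A concave function that is constant on a segment has the same superdifferential at all relative interior points of the segment. Since $\partial_2U=u'(y)/(2(y-x_1))$ on our segment, we get $u'(y)=0$. Thus, $U$ is maximal there, a contradiction.

Consequently, there are no layers and $\Lambda_\ast=0$. Every convex systemic acceptance set is a worst-case constraint $X\in G$. On the other hand, $R(X)=-\operatorname{ess\,inf}\Lambda(X)$ is quasiconvex and nonconstant.
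\end{example}

\subsection{Eisenberg-Noe and Rogers-Veraart models}

Consider banks $1,\ldots,n$ and let node $0$ represent society. Bank $i$ has total liabilities $\bar p_i>0$, of which the fraction $a_{ij}$ is owed to node $j$. As in \cite{aygun}, we assume that $a_{ii}=0$ and $a_{i0}>0$. We write $A\coloneqq(a_{ij})_{1\leq i,j\leq n}$ and $a_0\coloneqq(a_{i0})_{i}$. Given a recovery rate $\gamma\in(0,1]$ and external assets $x\in\R^n_+$, let $p(x)$ be the greatest solution in $[0,\bar p]$ of
\begin{equation}\label{eq:clear}
p_i=\begin{cases}\bar p_i&\text{if }v_i\geq\bar p_i,\\ \gamma v_i&\text{if }v_i<\bar p_i,\end{cases}\qquad v=x+A^\tr p.
\end{equation}
Bank $i$ is called \emph{solvent} in the first case. The aggregation function is the payment to society, $\Lambda(x)\coloneqq a_0^\tr p(x)$. The case $\gamma=1$ is the model of \cite{eisnoe}, and $\gamma<1$ gives the model of \cite{rogers} with equal recovery rates for external and interbank assets.

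\begin{proposition}\label{prop:net}
(i) If $\gamma=1$, then $\Lambda_\ast=\Lambda$.\\
(ii) If $\gamma<1$ and $n\geq2$, then $\Lambda_\ast(x)=(h^\tr x)\wedge y_\ast$, where
\[
h\coloneqq\gamma(\mathrm{Id}-\gamma A)^{-1}a_0,\qquad y_\ast\coloneqq\min\{h^\tr x\mid x\in\R^n_+,\text{ some bank is solvent at }x\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:net}. By (i) and Corollary~\ref{cor:necessary}, the quasiconvexity of $\rho$ assumed in \cite{aygun} is necessary on $\Lambda(\X)$ for every Eisenberg-Noe network as above.

In (ii), $h^\tr x$ is what society receives when all banks default. Under condition (b) or (c) of Theorem~\ref{thm:dual}, a quasiconvex systemic risk measure therefore satisfies $R(X)=R(\bar p)$ whenever, almost surely, at least one bank is solvent under $X$. This holds however small the default costs are.

\section{Vector-valued aggregation}\label{sec:vector}

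A regulator might record several aggregates, for instance one for each region. The following result shows that the converse already fails for two aggregates and two scenarios, even if the new aggregation functions may take values in arbitrary spaces.

\begin{proposition}\label{prop:vector}
There exist a continuous function $\Lambda\colon\R^3_+\to\R^2$ with concave increasing components and a continuous increasing function $F$ on $\Lambda(\R^3_+)^2$ with the following properties. The set $C\coloneqq\{(x,x')\mid F(\Lambda(x),\Lambda(x'))\geq0\}$ is convex, but it cannot be written as
\begin{equation}\label{eq:nofactor}
\{(x,x')\mid(\psi(\Lambda(x)),\psi'(\Lambda(x')))\in B\},
\end{equation}
where $\psi,\psi'$ take values in preordered vector spaces, $\psi\circ\Lambda$ and $\psi'\circ\Lambda$ are concave, and $B$ is monotone and convex.
\end{proposition}

\begin{proof}
On the box $\Delta\coloneqq[-3,3]^2\times[0,1]$, define
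\[
q(x)\coloneqq127x_3^2+x_3^2x_1^2+(1-x_3)^2x_2^2,\qquad g_\eps(x)\coloneqq(x_1,x_2)+(x_3-\eps q(x))(1,1).
\]
Using $8|ab|\leq a^2+16b^2$, we see that the second derivative of $q$ in the direction $v$ is at least $x_3^2v_1^2+(1-x_3)^2v_2^2+2v_3^2$. Thus, $q$ is convex, and this derivative vanishes only if $v_3=v_1v_2=0$.

Let $My\coloneqq(-y_1-y_2,-y_1+y_2)$ and
\[
F(y,y')\coloneqq3y_1+y_2+2y_1'+y_2'+\eps\big(\eta|y|^2-\eta-|y'-My|^2\big).
\]
Up to an affine function and a remainder that is $O(\eps^2)$ in $C^2(\Delta^2)$, the function $F(g_\eps(x),g_\eps(x'))$ equals
\[
-\eps\big(4q(x)+3q(x')+|g_0(x')-Mg_0(x)|^2-\eta|g_0(x)|^2\big).
\]
The sum of the first three terms in the bracket has a positive definite Hessian on $\Delta^2$. Indeed, a null direction $(v,v')$ satisfies $v_3=v_3'=v_1v_2=v_1'v_2'=0$ and $(v_1',v_2')=M(v_1,v_2)$. Since $v_1'v_2'=v_1^2-v_2^2$, this forces $v=v'=0$.

By compactness, we may choose $\eta>0$ and then $\eps>0$ so small that $F(g_\eps(\cdot),g_\eps(\cdot))$ is concave, $g_\eps$ is increasing, and $F$ is increasing on a box that contains $g_\eps(\Delta)^2$. We set
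\[
\Lambda(x)\coloneqq g_\eps\big((x-(3,3,0))\wedge(3,3,1)\big),\qquad x\in\R^3_+.
\]
Then, $\Lambda$ is concave and increasing, and $C$ is convex.

Suppose that $C$ has the form \eqref{eq:nofactor}. For $x_3=0$, the function $g_\eps$ is affine in $x_1$ and traces horizontal segments. For $x_3=1$, it is affine in $x_2$ and traces vertical segments. For small $\eps$, each of these two families covers $[-1,1]^2$. Hence, $\psi$ and $\psi'$ are concave in each variable separately on this square. Let $D\coloneqq\{(\pm1,0),(0,\pm1)\}$. As $M$ maps $D$ onto the corners of the square, we obtain
\[
(\psi(0),\psi'(0))\geq\frac14\sum_{y\in D}(\psi(y),\psi'(My)).
\]
Since $F(y,My)=0$ for $y\in D$, every summand belongs to $B$, and so does the left-hand side. This contradicts $F(0,0)=-\eps\eta<0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For bounded shocks and under the Fatou property, we have characterized the quasiconvex systemic risk measures of an arbitrary real-valued aggregation function. Apart from worst-case constraints, each of their acceptance sets comes from a concave aggregation step followed by a monotone convex acceptance test. The concave functions that can occur are determined by the network alone. Under any of the conditions of Theorem~\ref{thm:dual}, this gives a single factorization and a dual representation. Aggregation functions that depend on the scenario are covered here only for finitely many scenarios, through Proposition~\ref{prop:finite}. Their general theory, and a replacement for the main theorem in the vector-valued case, remain to be found.

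\appendix

\section{Proof of Proposition~\ref{prop:layers}}\label{app:layers}

Following the idea of \cite{debreu}, we minimize over normalized concave functions. We write $\langle a,c\rangle\coloneqq\{x\in K\mid a\preceq x\preceq c\}$. For an active point $a$ and a point $c\succ a$, let
\[
V_{a,c}\coloneqq\inf\{U\in\UU\mid U(a)\geq0,\ U(c)\geq1\}\in\UU.
\]
The constant $1$ competes in this infimum. By Lemma~\ref{lem:active}(iii), so does $(U-U(a))/(U(c)-U(a))$ whenever $a$ is active for $U$. Hence, $V_{a,c}(a)=0$ and $V_{a,c}(c)=1=\sup V_{a,c}$. The same lemma gives
\begin{equation}\label{eq:less}
V_{a,c}(b)<1\quad\text{if }a\sim b\text{ and }b\prec c.
\end{equation}

\emph{Step 1: Consistency.} Let $V\coloneqq V_{a,c}$, $a\preceq b\prec d\preceq c$, and $V(b)<1$. Then $b$ is active for $V$, and $v_0\coloneqq V(b)<v_1\coloneqq V(d)$. We claim that
\begin{equation}\label{eq:consistent}
V=v_0+(v_1-v_0)V_{b,d}\quad\text{on }\langle b,d\rangle.
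\end{equation}
Let $U\in\UU$ denote the right-hand side. The definition of $V_{b,d}$ gives $U\leq V$ on $K$. Let $W$ be equal to $U$ on $\langle b,d\rangle$ and to $V$ elsewhere. The set $\{W\geq r\}$ equals $\{U\geq r\}$ for $r\in(v_0,v_1]$ and $\{V\geq r\}$ for all other $r$. Hence, $W$ is compatible and upper semicontinuous. Moreover,
\[
O\coloneqq\{W<V\}=\{U<V\}\cap\{U<v_1\}\cap\{V>v_0\},
\]
and $v_0\leq U<V\leq v_1$ on $O$.

Consider a segment at whose endpoints $V$ is finite. On this segment, $V$ is continuous, and $U$ is continuous on the closed subsegment $\{U\geq v_0\}$, which contains $\{V>v_0\}$. It follows that $O$ is relatively open in the segment, and that $U=V$ at its relative boundary points. Therefore, $W$ is continuous on the segment. Near each point of the segment, it has a concave majorant that agrees with it at that point: $U$ at points of $O$, and $V$ at all other points.

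These two properties imply that $W$ is concave on the segment. Otherwise, on some subsegment, $W$ minus its chord has a negative minimum. At the leftmost minimizer, the concave majorant minus the chord has a local minimum, so it is locally constant. Then so is $W$ minus the chord, which contradicts the choice of the minimizer.

Thus, $W\in\UU$. Since $a,c\notin O$, we have $W(a)=0$ and $W(c)=1$. The definition of $V$ gives $W\geq V$, which proves \eqref{eq:consistent}.

\emph{Step 2: Layers.} The active points of any $U\in\UU$ form an interval for $\preceq$. For transitivity, it is therefore enough to consider $a\preceq b\preceq d$ with $a\sim b$ and $b\sim d$. Let $c\coloneqq d+\one\succ d$. By \eqref{eq:less}, $V_{a,c}(b)<1$ and $V_{b,c}(d)<1$. Applying \eqref{eq:consistent} on $\langle b,c\rangle$, we get $V_{a,c}(d)<1$. Hence, $a\sim d$.

If $x$ is active for $U$, then so is every point of $x+[0,\eps]^n$ for small $\eps$. Thus, each layer has nonempty interior, and there are at most countably many layers.

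\emph{Step 3: Construction of $\Lambda_J$.} Fix $p\prec q$ in $J$. For $a\in J$ with $a\preceq p$ and for $c\succeq q$, apply to $V_{a,c}$ the affine transformation that gives it the values $0$ at $p$ and $1$ at $q$. By \eqref{eq:less} and \eqref{eq:consistent}, the restrictions of these functions to the sets $\langle a,c\rangle$ agree where they overlap. They define $\Lambda_J$ on the union of these sets, and we put $\Lambda_J\coloneqq-\infty$ elsewhere.

For $a\in J$, the set $\{x\mid x\succeq a\}=\bigcap_{U\in\UU}\{U\geq U(a)\}$ is closed, convex, and compatible. On each of its bounded subsets, $\Lambda_J$ agrees with a member of $\UU$. This proves (ii), and it shows that $\Lambda_J$ is concave and compatible.

If $x\in J$, then $\Lambda_J(x)<\Lambda_J(x+\one)$ by \eqref{eq:less} and Lemma~\ref{lem:active}(i). Conversely, let $x$ be active for $\Lambda_J$ and choose $a\in J$ with $a\preceq x$. Both points are active for $\Lambda_J^a$, so $x\in J$. This proves (i).

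\emph{Step 4: Mixtures.} The necessity of the inequality in (iii) follows by taking $U=\Lambda_J^{x^0}$. Conversely, suppose that it holds, and let $U\in\UU$ be finite at $x^0$. By Lemma~\ref{lem:active}(ii), $x\succeq x^0$. If $x\succeq x^1$ or $U(x^0)=U(x^1)$, then there is nothing to prove. Otherwise, $x^0\prec x^1$ and $x\in\langle x^0,x^1\rangle$. By \eqref{eq:consistent}, we get
\[
t\leq V_{x^0,x^1}(x)\leq\frac{U(x)-U(x^0)}{U(x^1)-U(x^0)},
\]
as required. \qed

\section{Proof of Proposition~\ref{prop:net}}\label{app:net}

For $S\subseteq\{1,\ldots,n\}$, let $v^S(x)$ be the unique solution of the linear system
\[
v_i=x_i+\sum_{j\in S}a_{ji}\bar p_j+\gamma\sum_{j\notin S}a_{ji}v_j,\qquad i\in\{1,\ldots,n\}.
\]
This is the vector $v$ in \eqref{eq:clear} when $S$ is the set of solvent banks.

(i) For $\gamma=1$, the function $\Lambda$ is the value of a linear program, hence concave and continuous; see \cite[Sect.~6.3]{aygun}. Where $S$ is the solvent set, it equals the affine function
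\[
\lambda_S(x)\coloneqq\sum_{i\in S}a_{i0}\bar p_i+\sum_{i\notin S}a_{i0}v^S_i(x),
\]
whose gradient is zero on $S$ and strictly positive off $S$. Thus, $\Lambda$ is the minimum of some of the functions $\lambda_S$.

Let $y$ be an interior point of $\Lambda(\R^n_+)$. The polyhedron $\{\Lambda\geq y\}$ has a facet that meets the open orthant. At a relative interior point $x$ of this facet, the gradient of every $\lambda_S$ that attains the minimum is a nonzero normal vector of the facet. Different sets $S$ give different supports, so only one function attains the minimum. Hence, $\Lambda$ is affine and nonconstant near $x$, and Lemma~\ref{lem:ground}(ii) applies.

(ii) The right-hand side of \eqref{eq:clear} is increasing and upper semicontinuous in $(x,p)$, and $p(x)$ is its greatest subsolution by Tarski's theorem. Hence, $p$ is increasing and upper semicontinuous. In particular, the set $\Sigma$ of all $x$ at which some bank is solvent is closed. It contains $\bar p$. It does not contain $0$, because $p\leq A^\tr p$ and $p\geq0$ force $p=0$. As $h$ is strictly positive, $y_\ast$ is positive and is attained at some $x^1\in\Sigma$.

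Off $\Sigma$, we have $\Lambda(x)=h^\tr x$. Monotonicity along rays then gives
\[
U(x)\coloneqq\Lambda(x)\wedge y_\ast=(h^\tr x)\wedge y_\ast,
\]
so $U\in\UU$. By Lemma~\ref{lem:ground}(ii), it remains to show that $\Lambda_\ast$ is constant on $\{\Lambda\geq y_\ast\}$.

First, let bank $i$ be solvent at $x^1$. For $s\in(0,1)$, it pays at most $\gamma\bar p_i$ at $sx^1$. Hence, $\Lambda(x^1)\geq sy_\ast+a_{i0}(1-\gamma)\bar p_i$, so that $\Lambda(x^1)>y_\ast$.

Next, we find a point $x^2\notin\Sigma$ with $h^\tr x^2=y_\ast$. For $i\in S$, the gradient $g$ of $v_i^S$ is nonnegative, satisfies $g_i=1$, and satisfies $g_j\leq\gamma(Ag)_j$ for $j\neq i$. On the other hand, $h_j>\gamma(Ah)_j$ for all $j$. Since $n\geq2$, $g$ is not a multiple of $h$. We may therefore choose $x^2\in\R^n_+$ with $h^\tr x^2=y_\ast$ outside all of the hyperplanes $\{v_i^S=\bar p_i\}$ with $i\in S$. Suppose that the solvent set $S$ at $x^2$ were nonempty. Then all inequalities in \eqref{eq:clear} would be strict, so that \eqref{eq:clear} would have a solution with solvent set $S$ at $sx^2$ for some $s<1$. This contradicts the definition of $y_\ast$.

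For small $\eps>0$, we now have $x^2+\eps\one\notin\Sigma$ and $\Lambda(x^2+\eps\one)\leq\Lambda(x^1)$. Consequently,
\[
\Lambda_\ast(x^2+\eps\one)\leq\Lambda_\ast(x^1)=\lim_{s\uparrow1}\Lambda_\ast(sx^1)\leq\Lambda_\ast(x^2).
\]
By Lemma~\ref{lem:active}(i), $\Lambda_\ast(x^2)=\sup\Lambda_\ast$. Since $\Lambda(x^2)=y_\ast$, the proof is complete. \qed

\end{document}
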